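# The size of the first-step model in two-step variable selection for quantile regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** The two-step procedure of Fan (2015) begins with LASSO-penalized quantile regression. Its analysis bounds the number of variables kept by the sparsity $s$ times a factor at least quadratic in $\kappa$, the ratio of an upper bound on the conditional error density to a lower bound near the quantile. We determine the worst-case order of this number. Suppose that the $p$ covariates have sub-Gaussian coordinates, a well-conditioned second moment matrix and bounded third moments, that $s\log p/n$ is small enough, and that the penalty is a large multiple of $\sqrt{\log p/n}$. Then the number is $O(\min\{\kappa s,\ n/\log p\})$. For log-concave covariates it is $O(\min\{\kappa^{2/3}s,\ \sqrt{sn/\log p}\})$. The second term in each minimum needs no assumption on the errors beyond the quantile restriction. For $p\ge n^2$, examples with bounded covariates and conditionally normal errors attain both orders. For suitable signals in these examples, every penalty level that gives all true variables their correct signs keeps a model of at least this order.

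**Key words:** LASSO; quantile regression; model size; heteroscedasticity; lower bound

## 1 Introduction

A main reason for using quantile regression is that the error distribution may depend on the covariates [1, 2]. In high dimensions the model is often fitted in stages, and the first stage has to return a short list containing the relevant variables. We study how long this list can be.

Fan [3] uses the $\ell_1$-penalized estimator of Belloni and Chernozhukov [4] as the first step, and applies the adaptive LASSO to the variables it keeps. Theorem 1 of [3], which adapts the sparsity analysis of [4], bounds their number by a multiple of $(\mu/q)^2s$. The quantity $\mu/q$ defined there is at least of the order of the density ratio $\kappa$, so the bound is at best $\kappa^2s$. A related sparsity theorem is given in [5]. Without density bounds, these papers give only a preliminary estimate of order $n/\log p$. We know of no matching lower bound for either estimate.

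For least squares, the size of the LASSO model is bounded by $s$ times a sparse condition number of the design [6, 7]. False selections caused by a rank-one correlation between relevant and irrelevant variables are studied in [8], and false selections along the whole path under linear sparsity in [9]. Our example also uses a rank-one link. Here it is created by the error scale, so the covariates themselves can be independent.

We show that, under the conditions of Section 3, the right power of $\kappa$ is $1$ for general designs and $2/3$ for log-concave designs. Without density bounds, the order $n/\log p$ is attained for general designs. For log-concave designs the worst case is instead $\sqrt{sn/\log p}$, the geometric mean of $s$ and $n/\log p$. The lower bound is a trade-off between size and estimation error that holds at all penalty levels simultaneously, so it covers data-driven tuning.

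Section 2 describes the estimator and the example. Section 3 states the bounds, and Section 4 discusses tuning. The proofs are in the Appendix.

## 2 The first step and the proposed example

Fix $0<\tau<1$. We observe $n$ independent copies of $(y,x)\in\mathbb R\times\mathbb R^p$, $p\ge3$, with
$$y=x^T\beta_0+e,\qquad P(e<0\mid x)\le\tau\le P(e\le0\mid x).\tag{1}$$
The support $S$ of $\beta_0$ has $s\ge1$ elements. With $\rho_\tau(t)=t\{\tau-I(t<0)\}$, the first-step estimator $\tilde\beta$ is any minimizer of
$$\frac1n\sum_{i=1}^n\rho_\tau(y_i-x_i^T\beta)+\lambda\|\beta\|_1.\tag{2}$$
Our $\lambda$ is $\lambda_{1,n}/n$ in [3]. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_0$ for the number of nonzero coordinates.

The example depends on an integer $K\ge1$, an exponent $\nu\in[0,1]$ and a small constant $\epsilon\in(0,1/16]$.

**Direction.** Take disjoint sets $S,M\subset\{2,\dots,p\}$ with $|S|=s$ and $|M|=2Ks$. Let $\beta_0$ be any vector that is positive on $S$ and zero elsewhere. Define a unit vector $v$ and a slab $B$ by
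$$v=\frac1\ell\Big(-\mathbf 1_S+\frac{\mathbf 1_M}{4K}\Big),\quad \ell^2=s\Big(1+\frac1{8K}\Big),\qquad B=\{x:|v^Tx|\le w\},\quad w=\frac{\epsilon}{\sqrt K}.$$

**Covariates.** Under $P_0$, the first coordinate is $1$ and the others are independent and uniform on $[-\sqrt3,\sqrt3]$. If $\nu=1$, let $x\sim P_0$; in this case standard normal coordinates may be used in place of the uniform ones. If $\nu<1$, let
$$x\sim(1-w^\nu/2)P_0+(w^\nu/2)P_0(\cdot\mid B).$$

**Errors.** With $G$ standard normal and independent of $x$, let
$$e=\sigma(x)\{G-\Phi^{-1}(\tau)\},\qquad \sigma(x)=\begin{cases}w^{2+\nu},&x\in B,\\ 1,&x\notin B.\end{cases}$$

The idea is that the precise observations in $B$ make it expensive to move away from $\beta_0$ in any direction other than $v$. The LASSO shrinks the true coefficients, and in doing so along $v$ it picks up the variables in $M$.

## 3 Properties of the selected model

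Put $\lambda_0=\sqrt{\log p/n}$ and $\eta=\lambda\sqrt s$. We use the following conditions, in which $A\ge1$.

**A1.** For each $j$, $E\exp(x_j^2/A)\le2$. The eigenvalues of $E(xx^T)$ lie in $[1/A,A]$, and $E|\alpha^Tx|^3\le A$ for all unit vectors $\alpha$ with $\|\alpha\|_0\le s$.

**A2($\nu$).** For all unit vectors $\alpha,u$ and all $0<t\le1$,
$$E\big[\{1+(\alpha^Tx)^2\}\,I(|u^Tx|\le t|\alpha^Tx|)\big]\le2At^\nu.\tag{3}$$

**A3.** Given $x$, the error has a density bounded by $\overline f$, and its distribution function satisfies $|F(t\mid x)-\tau|\ge\underline f|t|$ for $|t|\le h$. We put $\kappa=\overline f/\underline f\ge1$.

Condition A1 follows from C1 and C4 of [3], with C1 read as a uniform bound on the covariates. Condition A2 limits the mass near a hyperplane. For $\nu=0$ it follows from A1. For $\nu=1$ it holds, after enlarging $A$, for every log-concave design satisfying A1, with or without an intercept (Lemma 3). This includes the correlated normal covariates simulated in [3]. Condition A3 follows from C3 of [3], on halving its lower density bound and taking $h$ to be that bound divided by the bound on the derivative.

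We begin with the upper bounds.

**Theorem 1** Assume (1), A1 and A2($\nu$) for some $\nu\in[0,1]$. There is a constant $C$, depending only on $A$, with the following property. If $\lambda\ge C\lambda_0$ is nonrandom and $\eta\le1$, then each statement below holds for all minimizers of (2) with probability at least $1-3/p$.

(i) With no further assumption, $\|\tilde\beta\|_0\le Cs\,\eta^{-2/(1+\nu)}$.

(ii) If A3 holds and $C\eta\le\underline fh$, then $\|\tilde\beta-\beta_0\|\le C\eta/\underline f$ and
$$\|\tilde\beta\|_0\le Cs\min\big\{\kappa^{2/(2+\nu)},\ \eta^{-2/(1+\nu)}\big\}.\tag{4}$$

(iii) If $x$ is centered normal, $e$ is independent of $x$, $P(e=0)=0$ and $C\eta\le1$, then $\|\tilde\beta\|_0\le Cs$.

The error bound in (ii) is essentially that of [4]; the size bounds are the contribution here. Unlike the penalty in [3], ours contains neither a diverging factor nor an empirical sparse eigenvalue. Part (iii) shows that, for centered normal covariates, a sharply peaked error density does not by itself enlarge the model. The error law must also vary with $x$.

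The next theorem gives the lower bound along the whole path.

**Theorem 2** There are positive constants $\epsilon,c,C$, depending only on $\tau$, such that the following holds. Let $\nu\in[0,1]$, $p\ge n^2$ and
$$K^{(1+\nu)/2}\sqrt{s\log p/n}\le c.\tag{5}$$
The example of Section 2 satisfies A1 and A2($\nu$) with an absolute constant $A$. It satisfies A3 with $h=1$, with $\underline f$ depending only on $\tau$, and with $\kappa\le CK^{(2+\nu)/2}$.

With probability at least $1-C/\log p$, simultaneously for all $\lambda>0$, every minimizer of (2) such that
$$\tilde\beta_j>0\ \text{ for all }j\in S,\qquad\|\tilde\beta\|_0\le Ks\tag{6}$$
satisfies
$$\sqrt s\,\|\tilde\beta-\beta_0\|\ \ge\ \|\beta_0\|_1-\|\tilde\beta\|_1\ \ge\ c\sqrt s\,K^{-(1+\nu)/2}.\tag{7}$$
In particular, if $\|\beta_0\|\le cK^{-(1+\nu)/2}$, then on this event no minimizer satisfies (6), whatever the value of $\lambda$.

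It follows that (4) is sharp at each penalty level in the range below, even for arbitrarily strong signals.

**Corollary 1** There are $c,C>0$, depending only on $\tau$, such that the following holds. Let $\nu\in[0,1]$, $p\ge n^2$, $\kappa\ge C$ and $C\lambda_0\le\lambda\le c/\sqrt s$. For a suitable $K$, the example has density ratio at most $\kappa$. If also $\min_{j\in S}\beta_{0j}\ge1$, then with probability at least $1-C/\log p$ every minimizer of (2) satisfies
$$\|\tilde\beta\|_0\ge cs\min\big\{\kappa^{2/(2+\nu)},\ \eta^{-2/(1+\nu)}\big\}.$$

For $\lambda$ a large multiple of $\lambda_0$, $p\ge n^2$ and $s\log p/n$ small, the worst-case orders are therefore as follows.

| Designs satisfying A1 | Density ratio $\kappa$ | No density assumption |
|---|---|---|
| All | $\min\{\kappa s,\ n/\log p\}$ | $n/\log p$ |
| Log-concave | $\min\{\kappa^{2/3}s,\ \sqrt{sn/\log p}\}$ | $\sqrt{sn/\log p}$ |

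The second row is attained by independent uniform covariates and by independent normal covariates. For fixed $K$, the examples built on uniform coordinates satisfy C1, C3 and C4 of [3]. They are consistent with the conclusion of [3] that the size is $O_p(s)$ for fixed density bounds, and they determine how the constant must depend on $\kappa$.

## 4 Consequences for tuning

One can shorten the list by raising the penalty. By Theorem 1, the choice $\eta=K^{-(1+\nu)/2}$, when admissible there, gives $O(Ks)$ variables for every $\kappa$, with estimation error $O(K^{-(1+\nu)/2}/\underline f)$.

Theorem 2 shows that this trade-off is optimal in order. In the example, any rule for choosing $\lambda$ that keeps the true signs and at most $Ks$ variables has error at least $cK^{-(1+\nu)/2}$. This applies to the pivotal rule in Section 4.1 of [3], to cross-validation, and to a rule that knows $\beta_0$. The statement concerns the support of the estimator (2). It does not prevent a later step from removing the extra variables.

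## Appendix: Proofs

Write $E_n$ for the sample average, and put
$$L_n(\delta)=E_n\{\rho_\tau(e-x^T\delta)-\rho_\tau(e)\},\qquad L(\delta)=EL_n(\delta).$$
Both functions are convex and vanish at zero. Moreover,
$$E\{\rho_\tau(e-t)-\rho_\tau(e)\mid x\}=\int_0^t\{F(z\mid x)-\tau\}\,dz\ge0.\tag{8}$$
At any minimizer of (2) there are $a_i\in\partial\rho_\tau(y_i-x_i^T\tilde\beta)\subset[\tau-1,\tau]$ such that $g=E_n(ax)$ satisfies
$$\|g\|_\infty\le\lambda,\qquad g_j=\lambda\,\mathrm{sign}(\tilde\beta_j)\ \text{ if }\tilde\beta_j\ne0.\tag{9}$$
Unnumbered constants may change from line to line.

Lemma 1 controls the sampling error by the contraction method used in [10, 4]. Lemmas 2 and 3 concern log-concave designs, and Lemmas 4 and 5 concern the example.

**Lemma 1** Assume A1. Let $\varphi(t)=\varphi(t;x,e)$ be 1-Lipschitz in $t$ with $\varphi(0)=0$. For fixed $R,R'>0$, each of the bounds
$$\sup_{\|\alpha\|_1\le R}|(E_n-E)\varphi(\alpha^Tx)|\le C\lambda_0R,$$
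$$\sup_{\|\alpha\|_1\le R,\ \|u\|_1\le R'}\big|(E_n-E)\varphi(|\alpha^Tx|-|u^Tx|)\big|\le C\lambda_0(R+R')$$
holds with probability at least $1-1/p$, where $C$ depends only on $A$.

*Proof.* Let $\chi_i$ be independent random signs. For a class $\mathcal H$, let $\mathcal R(\mathcal H)$ be the $L^{\log p}$ norm of $\sup_{H\in\mathcal H}|E_n\chi H|$. This quantity is subadditive under sums of classes.

The contraction inequality [11, Theorem 4.12] states that composition with 1-Lipschitz functions vanishing at zero multiplies $\mathcal R$ by at most $2$. The functions may depend on the observation. By symmetrization, the $L^{\log p}$ norm of $\sup_{\mathcal H}|(E_n-E)H|$ is at most $2\mathcal R(\mathcal H)$.

For the linear class with $\|\alpha\|_1\le R$, the sub-Gaussian moment bound gives
$$\mathcal R\le R\,p^{1/\log p}\max_j\|E_n\chi x_j\|_{L^{\log p}}\le CR\lambda_0.$$
Apply contraction to $\varphi$ and, for the second bound, also to the two absolute values. Markov's inequality at moment $\log p$ finishes the proof. ∎

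**Lemma 2** Every log-concave density $f_0$ on $\mathbb R^2$ with mean zero and identity covariance satisfies $f_0\ge c$ on $[-1/16,1/16]^2$ and $f_0(z)\le C\exp(-c\|z\|)$ everywhere. The constants are absolute.

*Proof.* By [12, Theorem 5.14], $f_0\le C$ everywhere and $f_0\ge c$ on the centered disc of radius $1/9$. The convex set $\{f_0\ge c/2\}$ contains this disc and has area at most $2/c$. It therefore lies in an open centered disc of absolute radius $R_0$. Log-concavity along rays gives $f_0(z)\le f_0(0)2^{-\|z\|/R_0}$ for $\|z\|\ge R_0$. ∎

**Lemma 3** Let $x=z$ or $x=(1,z^T)^T$, where $z$ has a log-concave density. If the eigenvalues of $E(xx^T)$ lie in $[\underline c,\overline c]$, then the left side of (3) is at most $C(1+\overline c)\min\{1,t\sqrt{\overline c/\underline c}\}$, with $C$ absolute.

*Proof.* Standardize $z$ and project it onto a suitable plane. Since marginals preserve log-concavity, we obtain a vector $(Z_1,Z_2)$ covered by Lemma 2 such that $\alpha^Tx$ is affine in $(Z_1,Z_2)$ and
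$$u^Tx=\{E(u^Tx)^2\}^{1/2}(\theta_0+\theta_1Z_1),\qquad\theta_0^2+\theta_1^2=1.$$
Put $R=(1+Z_1^2+Z_2^2)^{1/2}$ and $t'=t\sqrt{\overline c/\underline c}$. Then $|\alpha^Tx|\le\sqrt{\overline c}\,R$ and $ER^2=3$. It suffices to prove
$$E\{R^2I(|\theta_0+\theta_1Z_1|\le t'R)\}\le Ct'.$$

For an integer $j\ge2$, the set $\{z_1:|z_1|\le j,\ |\theta_0+\theta_1z_1|\le t'j\}$ has length at most $8t'j^2$. This is immediate if $t'j\ge1/2$. Otherwise, if the set is nonempty, then $1\le|\theta_0|+|\theta_1|\le1/2+(j+1)|\theta_1|$. Hence $|\theta_1|\ge1/(4j)$, which gives the claim.

By Lemma 2, the shell $j-1\le R<j$ contributes at most $Ct'j^5\exp(-cj)$. Sum over $j$. ∎

**Lemma 4** The example satisfies A1 and A2($\nu$) with an absolute $A$. It satisfies A3 with $h=1$, $\overline f=w^{-(2+\nu)}$ and $\underline f$ depending only on $\tau$. Moreover, $L(tv)\le Ct^2$ for all $t$, and every $\delta$ with $\|\delta\|_0\le Ks$ satisfies
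$$L(\delta)\ge c\min\{Y^2,\ w^{1+\nu}Y\},\qquad Y=\frac{\|\delta\|_1}{8\epsilon\sqrt s}.\tag{10}$$
Here $c,C$ depend only on $\tau$, and in particular not on $\epsilon$.

*Proof.* Write an arbitrary $\delta$ as $\theta v+\gamma$ with $\gamma\perp v$. Let $\gamma_1$ be the intercept coordinate of $\gamma$ and $\gamma'$ the rest. Then
$$\delta^Tx=\gamma_1+\theta Z_1+\|\gamma'\|Z_2,\qquad Z_1=v^Tx,$$
where $(Z_1,Z_2)$ is covered by Lemma 2 under $P_0$. Thus $P_0(B)\asymp w$.

Given $B$, the density of $(Z_1,Z_2)$ is at most $Cw^{-1}\exp(-c|z_2|)$ on $|z_1|\le w$, and at least $c/w$ on $[-w,w]\times[-1/16,1/16]$. The upper bound gives bounded conditional third moments in all unit directions. On one sixteenth of the rectangle, $|z_1|\ge w/2$, $|z_2|\ge1/32$, and the three terms of $\delta^Tx$ have a common sign. Therefore
$$P_0\big\{|\delta^Tx|\ge c(w|\theta|+\|\gamma\|)\ \big|\ B\big\}\ge c.\tag{11}$$

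Under $P_0$ the second moment matrix is the identity and third moments are bounded. The law of $x$ dominates $P_0/2$, and its coordinates are bounded or standard normal. This proves A1.

Under $P_0(\cdot\mid B)$ the nonconstant coordinates have a log-concave density, and by (11) the second moment matrix has eigenvalues in $[cw^2,C]$. Lemma 3 bounds the left side of (3) by $Ct+Cw^\nu\min\{1,t/w\}\le Ct^\nu$. This proves A2($\nu$). Condition A3 follows from $w^{2+\nu}\le\sigma(x)\le1$.

For our errors, (8) lies between $c\min\{t^2/\sigma(x),|t|\}$ and $t^2/\sigma(x)$. Also $P(B)\asymp w^\nu$, and the law of $x$ given $B$ is $P_0(\cdot\mid B)$. Hence
$$L(tv)\le t^2\{E(v^Tx)^2+P(B)w^{-\nu}\}\le Ct^2,$$
while (11) gives
$$L(\delta)\ge c\min\{\|\gamma\|^2/w^2,\ w^\nu\|\gamma\|\}.\tag{12}$$

Now let $\|\delta\|_0\le k:=Ks$. At least $k$ coordinates in $M$ have $\delta_j=0$, and there $|\gamma_j|=|\theta|/(4K\ell)$. Since $\|v\|_1=3s/(2\ell)$, it follows that $|\theta|\|v\|_1\le6\sqrt k\|\gamma\|$. Also $\|\gamma\|_0\le4k$, so $\|\gamma\|_1\le2\sqrt k\|\gamma\|$. Thus $\|\delta\|_1\le8\sqrt k\|\gamma\|$, that is, $Y\le\|\gamma\|/w$. Together with (12), this proves (10). ∎

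**Lemma 5** There are $c_0,c,C>0$, depending only on $\tau$ and not on $\epsilon$, with the following property. In the example, let $k=Ks$, $p\ge n^2$ and $k\log p\le cn$. With probability at least $1-C/p$, no minimizer of (2) with $\lambda\le c_0\lambda_0$ has $\|\tilde\beta\|_0\le k$.

*Proof.* Taking $c$ small makes $n$ and $p$ as large as we need. For $|T|=k$, let $\mathcal A_T$ consist of all vectors $a$ with $a_i\in\partial\rho_\tau(y_i-x_i^T\beta)$ for all $i$, for some $\beta$ supported in $T$.

An arrangement of $n$ hyperplanes in $\mathbb R^k$ has at most $\sum_{j\le k}2^j\binom nj\le(2n+1)^k$ faces. This bounds the number of residual sign patterns in $\{-,0,+\}^n$. Almost surely each pattern has at most $k$ zeros, because the responses have a joint density given the covariates.

Round the coordinates of $a$ at these zeros to a grid of mesh $1/n$ in $[\tau-1,\tau]$. This gives a set $\mathcal N_T$ of at most $(2n+1)^{2k}$ vectors that approximates $\mathcal A_T$ within $\ell_1$ distance $1$. Each of them has at least $n/2$ coordinates of absolute value at least $\min\{\tau,1-\tau\}$.

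Condition on the responses and on the columns in $T\cup S\cup M\cup\{1\}$. This fixes $\mathcal N_T$ and leaves at least $p/2$ independent columns. Fix $a'\in\mathcal N_T$ and such a column $j$. Following the blocking idea of [13], divide the observations into $J=\lfloor\log p/(4\log24)\rfloor$ blocks, each containing at least $n/(4J)$ of the large coordinates.

The sum $W$ of $a_i'x_{ij}$ over a block is symmetric, with $EW^2\ge cn/J$ and $EW^4\le3(EW^2)^2$. By the Paley–Zygmund inequality, $W\ge(EW^2/2)^{1/2}$ with probability at least $1/24$. Thus, for a suitable $c_0>0$,
$$P\Big(\sum_ia_i'x_{ij}\ge2c_0\sqrt{n\log p}\Big)\ge24^{-J}\ge p^{-1/4}.$$
Since $k\log p\le n\le\sqrt p$, the probability that some pair $(T,a')$ has no such column is at most
$$p^k(2n+1)^{2k}\exp(-p^{3/4}/2)\le C/p.$$

Also $\max_{i,j}|x_{ij}|\le C\sqrt{\log p}$ with probability at least $1-1/p$. On these events every $a\in\bigcup_T\mathcal A_T$ satisfies
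$$\|E_n(ax)\|_\infty\ge2c_0\lambda_0-C\sqrt{\log p}/n>c_0\lambda_0.$$
The conclusion follows from (9). ∎

**Proof of Theorem 1.** Let $\delta=\tilde\beta-\beta_0$. There is nothing to prove if $\delta=0$, so put $u=\delta/\|\delta\|$.

Firstly, we compare the subgradients at $\tilde\beta$ and at $\beta_0$. By (1) we can choose $a^*=a^*(x,e)\in\partial\rho_\tau(e)$ with $E(a^*\mid x)=0$. By Lemma 1, $\xi=E_n(a^*x)$ satisfies $\|\xi\|_\infty\le\lambda/2$ with probability at least $1-1/p$.

Put $d_i=a_i^*-a_i$. Then $|d_i|\le1$, and $d_i=0$ unless $|e_i|\le|x_i^T\delta|$. Monotonicity of the subdifferential gives $d_ix_i^T\delta\ge0$. By (9),
$$0\le E_n|d||x^T\delta|=(\xi-g)^T\delta\le\tfrac32\lambda\|\delta_S\|_1-\tfrac12\lambda\|\delta_{S^c}\|_1.$$
Consequently
$$\|u\|_1\le4\sqrt s,\qquad E_n|d||u^Tx|\le\tfrac32\eta.\tag{13}$$

Secondly, we bound $\|\delta\|$. Suppose that a nonrandom $r>0$ satisfies
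$$L(ru')>2\eta r\quad\text{whenever }\|u'\|=1,\ \|u'\|_1\le4\sqrt s.\tag{14}$$
If $\|\delta\|>r$, convexity of (2) gives $L_n(ru)\le\lambda r\|u_S\|_1\le\eta r$. Outside an event of probability $1/p$, Lemma 1 then gives $L(ru)\le2\eta r$, contrary to (14). Thus $\|\delta\|\le r$. For part (i) we skip this step and set $r=\infty$.

Thirdly, we bound the size. Fix $\omega\in(0,1]$ and an integer $m\geq1$, and suppose that $\|\tilde\beta\|_0\ge m$. Let $\alpha$ equal $\mathrm{sign}(\tilde\beta_j)/\sqrt m$ on $m$ selected coordinates and zero elsewhere. By (9),
$$\lambda\sqrt m/2\le\alpha^T(g-\xi)\le E_n|d||\alpha^Tx|.$$
Define
$$H=\Big(|\alpha^Tx|-\frac{|u^Tx|}{\omega}-\frac{|e|}{r\omega}\Big)_+.$$
If $d_i\ne0$, then $|e_i|\le r|u^Tx_i|$. Hence, at every observation,
$$|d||\alpha^Tx|\le2|d||u^Tx|/\omega+H.$$
Outside an event of probability $1/p$, the second bound of Lemma 1 gives $E_nH\le EH+(\lambda/4)(\sqrt m+4\sqrt s/\omega)$, uniformly in $\alpha$ and $u$. Here $EH$ is computed with $\alpha,u$ held fixed. Using (13), we obtain
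$$\lambda\sqrt m/4\le4\eta/\omega+EH.\tag{15}$$
If $EH\le C\eta/\omega$ for all unit $\alpha,u$, then (15) fails for $m=\lceil C's/\omega^2\rceil$ with $C'$ large. In that case $\|\tilde\beta\|_0\le C's/\omega^2$.

Lastly, we choose $r$ and $\omega$ in each case.

(i) The function $H$ vanishes unless $|u^Tx|\le\omega|\alpha^Tx|$, so A2($\nu$) gives $EH\le A\omega^\nu$. Take $\omega=\eta^{1/(1+\nu)}$, for which $\omega^\nu=\eta/\omega$.

(ii) Let $u'$ be as in (14) and put $U=x^Tu'$. Sorting its coordinates by magnitude into blocks of size $s$ expresses $u'$ as a sum of $s$-sparse vectors whose norms add up to at most $1+\|u'\|_1/\sqrt s\le5$. Thus $E|U|^3\le125A$. By the Cauchy–Schwarz inequality,
$$E\min\{U^2,|U|\}\ge E\frac{U^2}{1+|U|}\ge\frac{(EU^2)^2}{EU^2+E|U|^3}\ge\frac1{126A^3}.$$
By A3, (8) is at least $\underline f\min\{t^2,h|t|\}/2$. Hence $L(ru')\ge\underline fr^2/(252A^3)$ for $r\le h$. Therefore (14) holds with $r=505A^3\eta/\underline f$, which is at most $h$ by assumption.

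Integrating over $e$ first and then using A2($\nu$),
$$EH\le\overline fr\omega\,E\big(|\alpha^Tx|-|u^Tx|/\omega\big)_+^2\le C\kappa\eta\,\omega^{1+\nu}.$$
For $\omega=\kappa^{-1/(2+\nu)}$ this is $C\eta/\omega$. The bound $EH\le A\omega^\nu$ also remains valid, so the larger of the two choices of $\omega$ proves (4).

(iii) Now (8) is a function $\psi(t)$ that does not depend on $x$. Put $\Psi(t)=E\psi(tG)$ with $G$ standard normal. This function is convex and even. By dominated convergence, $\Psi(t)/t$ tends to $0$ as $t\downarrow0$ and to $1/\sqrt{2\pi}$ as $t\to\infty$. For small $\eta$ we can therefore choose $r>0$ with $\Psi(r/\sqrt A)=3\eta r$, and (14) follows.

Take $\omega=1/A$. Since $E(t-|e|)_+=\psi(t)+\psi(-t)$ for $t\ge0$,
$$EH\le\frac{E(r\omega|\alpha^Tx|-|e|)_+}{r\omega}\le\frac{2\Psi(r\omega\sqrt A)}{r\omega}=\frac{6\eta}{\omega}.$$
This proves (iii). ∎

**Proof of Theorem 2.** Conditions A1–A3 were checked in Lemma 4. By that lemma, choose $C_1$ such that $L(tv)\le(C_1-1)t^2$. With $c_0$ from Lemma 5, put
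$$D=6(C_1+1),\qquad\eta_0=\lambda_0\sqrt s,\qquad t_0=w^{1+\nu},$$
$$\mathcal T=\{t=2^{-j}t_0:\ j=0,1,\dots,\ \ 2Dt\ge c_0\eta_0\}.$$
The set $\mathcal T$ has at most $C\log n$ elements. Below we choose a constant $\zeta$, then $\epsilon$, and finally the constant $c$ in (5). The last choice ensures that $t_0\in\mathcal T$ and that Lemma 5 applies.

Firstly, we bound the loss along $v$. The variance of $L_n(tv)$ is at most $Ct^2/n$. By Chebyshev's inequality,
$$L_n(tv)\le C_1t^2\qquad\text{for all }t\in\mathcal T,\tag{16}$$
except with probability at most $\sum_{t\in\mathcal T}C/(nt^2)\le C/\log p$.

Secondly, we bound the loss in sparse directions. Let $R_t=\zeta\sqrt s\,t$. By Lemma 1, if $\zeta\le1/(4D)$ is small enough, then outside an event of probability $C\log n/p$,
$$\sup_{\|\delta\|_1\le R_t}|L_n(\delta)-L(\delta)|\le C\zeta\eta_0t\le t^2/2\qquad\text{for all }t\in\mathcal T.$$
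If $\|\delta\|_0\le Ks$ and $\|\delta\|_1=R_t$, then $Y=\zeta t/(8\epsilon)$ in (10). Since $t\le t_0$, a sufficiently small $\epsilon$ gives $L(\delta)\ge t^2$, and hence $L_n(\delta)\ge t^2/2$.

By convexity along rays, $L_n(\delta)\ge t^2\|\delta\|_1/(2R_t)$ for every $Ks$-sparse $\delta$ with $\|\delta\|_1\ge R_t$. For $\|\delta\|_1\le R_t$ we have $L_n(\delta)\ge-t^2/2$, because $L\ge0$. In both cases,
$$L_n(\delta)\ge\frac{t^2}{2R_t}\|\delta\|_1-t^2\ge\frac{2Dt}{\sqrt s}\|\delta\|_1-t^2\qquad(t\in\mathcal T,\ \|\delta\|_0\le Ks).\tag{17}$$

Lastly, we compare the two bounds. Work on the event where (16), (17) and the conclusion of Lemma 5 hold. This event does not depend on $\lambda$. Let $\tilde\beta$ be a minimizer satisfying (6), and let $\delta=\tilde\beta-\beta_0$. Then $\|\delta\|_0\le Ks$, and $\eta>c_0\eta_0$ by Lemma 5. Define
$$\Pi(\delta)=\sum_{j\in S}\delta_j+\|\delta_{S^c}\|_1.$$
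For $\beta$ near $\tilde\beta$ we have $\|\beta\|_1=\|\beta_0\|_1+\Pi(\beta-\beta_0)$. Thus $\delta$ is a local minimizer of the convex function $L_n+\lambda\Pi$, and hence a global one.

Now $\Pi(v)=-s/(2\ell)\le-\sqrt s/3$. Comparing $\delta$ with $tv$ and using (16) and (17), we find that every $t\in\mathcal T$ with $Dt\le\eta$ satisfies
$$\frac{2Dt}{\sqrt s}\|\delta\|_1+\lambda\Pi(\delta)\le(C_1+1)t^2-\frac{\eta t}3\le-\frac{\eta t}6.\tag{18}$$

If $\eta\le2Dt_0$, there is a $t\in\mathcal T$ with $Dt\le\eta\le2Dt$. Since $\Pi(\delta)\ge-\|\delta\|_1$, the left side of (18) is then nonnegative, a contradiction. Therefore $\eta>2Dt_0$, and (18) with $t=t_0$ gives
$$\|\beta_0\|_1-\|\tilde\beta\|_1=-\Pi(\delta)\ge\frac{\sqrt s\,t_0}6\ge\frac{\epsilon^2}6\sqrt s\,K^{-(1+\nu)/2}.$$
As $-\Pi(\delta)\le\sqrt s\|\delta\|$, this proves (7). The last assertion follows from $\|\tilde\beta\|_1>0$ and $\|\beta_0\|_1\le\sqrt s\|\beta_0\|$. ∎

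**Proof of Corollary 1.** Let $K^*=\min\{\kappa^{2/(2+\nu)},\eta^{-2/(1+\nu)}\}$ and $K=\lfloor c'K^*\rfloor$, where $c'\in(0,1)$ is a small constant. For $\kappa$ large and $\eta$ small enough, $K\ge\max\{1,c'K^*/2\}$. Also
$$K^{(2+\nu)/2}\le c'\kappa,\qquad K^{(1+\nu)/2}\eta\le\sqrt{c'}.$$
For small $c'$, the example therefore has density ratio at most $\kappa$ and satisfies (5).

By Theorem 1(ii), $\|\tilde\beta-\beta_0\|\le C\eta\le C\sqrt{c'}K^{-(1+\nu)/2}$ with probability at least $1-3/p$. For small $c'$ this is less than $1$, so $\tilde\beta_j>0$ on $S$. It is also incompatible with (7). By Theorem 2, the second condition in (6) must fail, and so $\|\tilde\beta\|_0>Ks\ge c'sK^*/2$. ∎
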